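# A Short Proof of the Convergence of Quantized Parallel Restarted SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized-PR-SGD saves communication by taking several local steps between synchronizations and quantizing every message. Wu et al. analyzed it for non-convex objectives under the All-Reduce (AR) and Gossip paradigms, and obtained the rate $O(1/\sqrt{NM})$ for $N$ rounds and $M$ workers. We give one short, self-contained proof for both paradigms. It measures the entire run in a single mean-square norm, in which the error recursions become scalar inequalities. No recursion is unrolled and no Lyapunov function is constructed. The proof covers the full original ranges of stepsize, quantization level and topology, with constants at least as good, apart from one necessary correction. The original Gossip bound omits the sampling term $L\gamma\sigma^2/M$ and is false without it. We restore this term with the smallest possible coefficient.

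**Keywords:** Distributed Machine Learning · Non-convex Optimization · Quantization.

## 1 Introduction

In distributed learning, $M$ workers with data distributions $\mathcal D_1,\dots,\mathcal D_M$ cooperate to solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad F_m(x)=\mathbb E_{\xi\sim\mathcal D_m}f_m(x,\xi).\tag{1}$$

Without a server, they can either compute a global average (AR) or average with their neighbours (Gossip). Communication is expensive in both cases. Quantized-PR-SGD, due to Wu et al. [12], reduces it by combining local steps with quantization.

The analysis must resolve a circular dependence. Gradients drive the workers apart, disagreement enlarges the gradients and the messages, and larger messages carry more quantization noise, which creates further disagreement. In [12], this takes two separate arguments and eleven lemmas. The Gossip argument expands the iterates in powers of the mixing matrix, once for the disagreement and again for the noise, and estimates the resulting convolutions.

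Our contributions are the following.

- **One norm for the whole run.** We average over rounds, local steps, workers and randomness before estimating anything. Since the workers start in agreement, the disagreement sequence has norm at most that of its shift by one round. This observation replaces both expansions.
- **One argument for both paradigms.** Two lemmas are shared, and Gossip needs just one more. The errors are absorbed by the mean local gradient, so we never bound the stochastic gradients in terms of $\nabla F$.
- **Full strength.** We recover Theorem 1 of [12] and, with the missing term restored, Theorem 2 of [12]. A one-dimensional example shows that the correction is unavoidable.

Sections 2 and 3 give the background. Sections 4 and 5 state the results and compare them with [12]. Section 6 contains the example, Section 7 concludes, and Appendix A contains the proofs.

## 2 Related Work

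**Local steps with quantization.** PR-SGD is analyzed in [10, 14], and the quantizer comes from [1]. Their combination with global averaging is studied in [2, 3, 9]. The analyses of FedPAQ [9] and FedCOM [3] concern identically distributed data; for heterogeneous data, [3] adds gradient tracking. Qsparse-local-SGD [2] assumes bounded second moments of the gradients.

**Gossip paradigm.** Our descent lemma uses the standard polarization argument and the split into network mean and disagreement, as in Lian et al. [5]. Koloskova et al. [4] treat local steps through a recursive consensus bound, without compression. The closest predecessor of [12] is DCD-PSGD [11], which is the case of one local step and is the source of the expansion method. Recent work such as [6] combines local steps and compression in different algorithms. We know of no earlier short proof that covers the Gossip theorem of [12].

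**Small-gain arguments.** Closing a loop of inequalities between norms of whole sequences is the small-gain method of control theory. Nedić, Olshevsky and Shi [8] applied it to strongly convex distributed optimization, using a weighted supremum norm. Xin, Khan and Kar [13] bound accumulated errors in non-convex gradient tracking and absorb them into the descent inequality. Nassif et al. [7] study mean-square stability under differential quantization. These ideas are not ours. Our contribution is their arrangement into a direct proof that handles local steps, quantization and mixing together without losing the constants of [12].

## 3 Preliminary

### 3.1 Parallel Restarted SGD (PR-SGD)

All workers start from the same point $x_1$. In round $n$, worker $m$ holds $x_n^m$ and takes $K$ steps with stepsize $\gamma>0$:

$$X_{n,0}^m=x_n^m,\qquad X_{n,k+1}^m=X_{n,k}^m-\gamma G_{n,k}^m,\qquad G_{n,k}^m=\nabla f_m(X_{n,k}^m,\xi_{n,k}^m).\tag{2}$$

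The samples $\xi_{n,k}^m\sim\mathcal D_m$ are fresh and independent.

### 3.2 Quantized SGD (QSGD)

Write $|\cdot|$ for the Euclidean norm. The $s$-level quantizer $Q_s$ of [1] rounds each coordinate of $v\ne0$ to one of the two adjacent multiples of $|v|/s$, with probabilities that preserve its mean. We set $Q_s(0)=0$. Each call uses fresh randomness.

A random variable in an interval of length $\ell$ has variance at most $\ell^2/4$. Hence

$$\mathbb E\,Q_s(v)=v,\qquad \mathbb E|Q_s(v)-v|^2\le q|v|^2,\qquad q:=\frac d{4s^2}.\tag{3}$$

### 3.3 Notation

- $\Delta=F(x_1)-F_*$, where $F_*=\inf F>-\infty$.
- $h=\gamma K$, $a=L\gamma K$ and $b=L\gamma\sqrt{K(K-1)}$, where $L$ is the smoothness constant. Thus $a^2-b^2=a^2/K$.
- A bar denotes the average over workers, and $A^\perp=A-\bar A$.
- $H_{n,k}^m=\nabla F_m(X_{n,k}^m)$ is the exact local gradient.
- The quantities to be bounded are

$$g^2=\frac1N\sum_{n=1}^N\mathbb E|\nabla F(\bar x_n)|^2,\qquad p^2=\frac1{NK}\sum_{n=1}^N\sum_{k=0}^{K-1}\mathbb E|\bar H_{n,k}|^2.$$

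## 4 Quantized Parallel Restarted SGD

Under AR, all workers hold the same model at the start of each round.

> **Algorithm 1 (AR; worker $m$, round $n$).**
> 1. Perform the local steps (2).
> 2. Send $Q_s(v_n^m)$ to all workers, where $v_n^m=X_{n,K}^m-x_n^m$.
> 3. Set $x_{n+1}^m=x_n^m+\frac1M\sum_jQ_s(v_n^j)$.

**Assumption 1.** Each $\nabla F_m$ is $L$-Lipschitz, the stochastic gradients are unbiased, and for all $x$ and $m$,

$$\mathbb E|\nabla f_m(x,\xi)-\nabla F_m(x)|^2\le\sigma^2,\qquad \frac1M\sum_{j=1}^M|\nabla F_j(x)-\nabla F(x)|^2\le\kappa^2.$$

**Theorem 1.** *Under Assumption 1, suppose that for some $\delta>0$ and $\varepsilon\in(0,1)$,*

$$a\le\tfrac12,\qquad b^2\le1-\delta,\qquad (b^2+2qa)/\delta\le1-\varepsilon.$$

*Then Algorithm 1 satisfies, for every $N\ge1$,*

$$g^2\le\frac{2\Delta}{\gamma KN}+\Big(1+\frac1\varepsilon\Big)\frac{L\gamma\sigma^2}M+\Big(\frac{b^2}2+\frac{qa}M\Big)\frac{\sigma^2+2\kappa^2}\delta.\tag{4}$$

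**Consistency with the original bound.** The hypotheses are those of [12, Theorem 1]. With $D_1=2\sigma^2+q(\sigma^2+2\kappa^2)/\delta$, inequality (4) gives, term by term,

$$g^2\le\frac1\varepsilon\left[\frac{2\Delta}{\gamma KN}+\frac{aD_1}M+\frac{b^2(\sigma^2+2\kappa^2)}{2\delta}\right].\tag{5}$$

This is the bound in Appendix A.2 of [12]. The main text of [12] displays the first and last terms as $2\Delta/(\gamma\varepsilon N)$ and $K(K-1)(\sigma^2+2\kappa^2)$. That form also follows from (4), because $L^2\gamma^2\le b^2\le\delta$ when $K\ge2$.

**Corollary 1.** *Under the hypotheses of Theorem 1, if*

$$\gamma=\sqrt{\frac{\Delta M}{D_1NLK^2}}\qquad\text{and}\qquad N\ge\frac{L\Delta(K-1)^2(\sigma^2+2\kappa^2)^2M^3}{4\delta^2K^2D_1^3},$$

*then $g^2\le\frac4\varepsilon\sqrt{D_1L\Delta/(NM)}$.*

**Linear speedup.** For fixed $\delta,\varepsilon\in(0,1)$, this stepsize satisfies the hypotheses once $N$ is large. The rate is therefore $O(1/\sqrt{NM})$.

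## 5 Extension: Quantized-PR-SGD with Gossip Paradigm

Now let $M\ge2$, and let the symmetric doubly stochastic matrix $W$ describe the network.

> **Algorithm 2 (Gossip; worker $m$, round $n$).**
> 1. Perform the local steps (2).
> 2. Send $Q_s(v_n^m)$ to the neighbours, where $v_n^m=\big(\sum_jW_{mj}x_n^j-x_n^m\big)+\big(X_{n,K}^m-x_n^m\big)$.
> 3. Set $x_{n+1}^j=x_n^j+Q_s(v_n^j)$ for $j=m$ and for each neighbour $j$.

**Assumption 2.** The eigenvalues $1=\lambda_1\ge\dots\ge\lambda_M$ of $W$ satisfy $\rho:=\max_{i\ge2}|\lambda_i|<1$.

Put $\mu=\max_{i\ge2}|1-\lambda_i|$ and

$$D_2=\frac{d(1-\rho)^2+2d\mu^2}{2[s^2(1-\rho)^2-d\mu^2]},\qquad D_3=\frac{D_2}{1-\rho^2}+\frac1{(1-\rho)^2},\qquad B=4a^2D_3+b^2+\frac{aD_2}M.$$

These are the constants $D_2'$, $D_3'$ and $2aD_4'$ of [12], as computed in its Appendix A.3.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that*

$$d\mu^2<s^2(1-\rho)^2\qquad\text{and}\qquad\chi:=(a^2+b^2)D_3\le\tfrac18.$$

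*Then Algorithm 2 satisfies, for every $N\ge1$,*

$$g^2+(1-2a)p^2\le\frac{2\Delta}{\gamma KN}+\frac{L\gamma\sigma^2}M+\frac{B(\sigma^2+4\kappa^2)}{1-4\chi}.\tag{6}$$

Here $1-2a>0$, since $a^2\le\chi\le1/8$.

**Consistency with the original bound.** Theorem 2 of [12] makes the same assumption on $s$. Its stepsize conditions include

$$\theta:=1-8L^2\gamma^2KD_1'D_3>0,\qquad\text{where}\quad D_1'=\frac{2K-1+24L^2\gamma^2}{1-12L^2\gamma^2(K+1)(K-2)}$$

and the denominator is required to be positive. Its conclusion reads

$$\Big(1-\frac{4B}{\theta M}\Big)g^2+\Big(1-2a-\frac{4b^2B}\theta\Big)p_0^2\le\frac{2\Delta}{\gamma KN}+\frac B\theta\,(c_1\sigma^2+4c_2\kappa^2).\tag{7}$$

Here $p_0^2\le p^2$ consists of the $k=0$ terms of $p^2$. The factors $c_1,c_2\ge1$ are the square brackets in equation (10) of [12], and both equal $1$ when $K=1$.

Since $D_1'\ge2K-1$ and $L^2\gamma^2K(2K-1)=a^2+b^2$, we have $0<\theta\le1-8\chi$. Thus Theorem 2 applies whenever the original hypotheses hold. The left side of (6) is at least that of (7). The right side of (6) is at most that of (7) plus $L\gamma\sigma^2/M$. So (7) holds with this term added, and Section 6 shows that it must be added.

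**Corollary 2.** *Under Assumptions 1 and 2, let $d\mu^2<s^2(1-\rho)^2$, $\sigma>0$, and*

$$\gamma=\Big(\sigma\sqrt{N/M}+KL\big(3\sqrt{D_2}+16D_3+6\big)\Big)^{-1},\qquad N\ge\frac{L^2K^2M^3(4D_3+1)^2}{\sigma^2D_2^2}.$$

*Then*

$$g^2\le\frac1{\sqrt{NM}}\left(\frac{2\sigma\Delta}K+L\sigma+\frac{4KLD_2(\sigma^2+4\kappa^2)}\sigma\right)+\frac{2L\Delta(3\sqrt{D_2}+16D_3+6)}N.$$

**Linear speedup.** Treating $D_2$ and $D_3$ as constants, as in [12], we obtain the rate $O(1/\sqrt{NM}+1/N)$ claimed there. The correction does not affect this rate.

## 6 Example: The Sampling Term Is Necessary

Take $d=K=L=1$, $x_1=0$ and $W=\mathbf 1\mathbf 1^\top/M$. Let $f_m(x,\xi)=x^2/2+\xi x$, where $\xi=\pm\sigma$ with equal probability and $\sigma>0$. Then $\Delta=\kappa=\rho=0$ and $\mu=1$.

In dimension one, $Q_s$ is exact for every $s$. Hence $\bar x_{n+1}=(1-\gamma)\bar x_n-\gamma\bar\xi_n$, and

$$g^2=p_0^2\longrightarrow\frac{\gamma\sigma^2}{(2-\gamma)M}\qquad(N\to\infty).$$

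Choose $s=\lceil1/\gamma\rceil$ with $\gamma$ small. Then $D_2$, $B$ and $1-\theta$ are $O(\gamma^2)$, and all hypotheses of [12, Theorem 2] hold. The left side of (7) tends to $(1+O(\gamma))\gamma\sigma^2/M$, whereas its right side is $O(\gamma^2)\sigma^2$.

Thus (7) is false as stated. It remains false after adding $\lambda L\gamma\sigma^2/M$ for any constant $\lambda<1$.

## 7 Conclusion

Measured over the whole run, the errors of Quantized-PR-SGD satisfy a few scalar inequalities. These give both convergence theorems on their full parameter ranges, including the sharp coefficient of the sampling term under Gossip.

## A Supplementary Materials: Proofs

### A.1 Two Lemmas for Both Paradigms

For a random array $A=(A_{n,k}^m)$, define

$$\|A\|^2=\frac1{NKM}\sum_{n=1}^N\sum_{k=0}^{K-1}\sum_{m=1}^M\mathbb E|A_{n,k}^m|^2,$$

with inner product $\langle\cdot,\cdot\rangle$. An array that lacks an index is regarded as constant in that index. The average $\bar A$ over workers and the average $\hat A$ over local steps are orthogonal projections. All norms below are finite, by induction from (3) and Assumption 1.

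Define the quantization noise $C$ by $Q_s(v_n^m)=v_n^m+hC_n^m$, and put

$$T=\|G^\perp\|,\quad P=\|\bar G\|,\quad c=\|C\|,\quad z=\|x^\perp\|,\quad w=L\|X^\perp\|,\quad e=L\|X-\bar x\|.$$

Conditionally on everything before the quantization in round $n$, the vectors $C_n^m$ are independent and centred. Together with (3), this gives

$$\|\bar C\|^2=c^2/M,\qquad h^2c^2\le q\|v\|^2.\tag{8}$$

**Lemma 1 (Descent).** *Let $\nu=\sigma/\sqrt{KM}$. Both algorithms satisfy*

$$g^2+(1-a)p^2\le\frac{2\Delta}{hN}+\frac{L\gamma\sigma^2}M+R,\qquad R:=e^2+2a\nu\min\{p,e\}+\frac{ac^2}M.$$

*Proof.* Let $\Gamma_n=\nabla F(\bar x_n)$. Let $U_n$ and $\eta_n$ be the averages of $G$ and of $G-H$ over both $k$ and $m$. In either algorithm, $\bar x_{n+1}=\bar x_n-hU_n+h\bar C_n$. Apply $L$-smoothness, take expectations and sum over $n$ to get

$$2\langle\Gamma,U\rangle\le\frac{2\Delta}{hN}+a\|U\|^2+\frac{ac^2}M.$$

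The $KM$ sampling errors of a round are uncorrelated, and are centred given the start of that round. Hence $\|\eta\|\le\nu$ and $\langle\Gamma,\eta\rangle=0$. Smoothness also gives $\|\bar H-\Gamma\|\le e$. Therefore

$$2\langle\Gamma,U\rangle=2\langle\Gamma,\bar H\rangle\ge g^2+p^2-e^2,\qquad\|U\|^2\le p^2+\nu^2+2\langle\bar H,\eta\rangle.$$

Finally, $\langle\bar H,\eta\rangle=\langle\bar H-\Gamma,\eta\rangle$ is at most $\nu\min\{p,e\}$, and $a\nu^2=L\gamma\sigma^2/M$. ∎

**Lemma 2 (Local steps).** *Both algorithms satisfy*

$$w\le Lz+bT/\sqrt2,\qquad e^2\le w^2+b^2P^2/2,\tag{9}$$

$$T^2+P^2\le\sigma^2+p^2+(\kappa+w)^2,\qquad p^2\le P^2\le p^2+\sigma^2/M.\tag{10}$$

*Proof.* Cauchy–Schwarz gives $|\sum_{j<k}A_j|^2\le k\sum_{j<K}|A_j|^2$. Averaging over $k$ shows that the map $A\mapsto(L\gamma\sum_{j<k}A_{n,j}^m)$ has norm at most $b/\sqrt2$. Apply this to $G^\perp$ and to $\bar G$ in (2). Since $X-\bar x=X^\perp+(\bar X-\bar x)$ is an orthogonal sum, (9) follows.

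Next, compare $H_{n,k}^m$ with $\nabla F_m(\bar X_{n,k})$. Assumption 1 gives $\|H^\perp\|\le\kappa+w$. Each sampling error is centred given the current iterates, so $\|G\|^2\le\sigma^2+\|H\|^2$ and $P^2=p^2+\|\bar G-\bar H\|^2$. The last term is at most $\sigma^2/M$, because the workers sample independently. This proves (10). ∎

### A.2 Proof of Theorem 1 in AR Paradigm

**Main Proof of Theorem 1.** Here $z=0$ and $v=-h\hat G$. By (8) and (9), we have $c^2\le q\|G\|^2$, and both $w^2$ and $e^2$ are at most $b^2\|G\|^2/2$. Then (10) gives

$$\|G\|^2\le\sigma^2+p^2+2\kappa^2+b^2\|G\|^2,\qquad\text{so}\qquad\|G\|^2\le(\sigma^2+2\kappa^2+p^2)/\delta.$$

Since $a\le1/2$, we have $2a\nu p\le\varepsilon p^2/2+a\nu^2/\varepsilon$. The third stepsize condition now yields

$$R\le\Big(\frac{b^2}2+\frac{qa}M\Big)\frac{\sigma^2+2\kappa^2}\delta+\frac{a\nu^2}\varepsilon+\Big(\frac{1-\varepsilon}2+\frac\varepsilon2\Big)p^2.$$

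The last term is $p^2/2\le(1-a)p^2$, so Lemma 1 gives (4). ∎

**Proof of Corollary 1.** Let $\Lambda=\sqrt{D_1L\Delta/(NM)}$. The first two terms in the bracket of (5) equal $2\Lambda$ and $\Lambda$. The condition on $N$ says that the third is at most $\Lambda$. ∎

### A.3 Proof of Theorem 2 in Gossip Paradigm

**Lemma 3 (Mixing and quantization).** *Suppose that $d\mu^2<s^2(1-\rho)^2$. With $y=(1-\rho)z/h$ and $D=\min\{2,D_2\}$,*

$$y^2\le T^2+(1-\rho)c^2,\qquad c^2\le D\,(T^2+P^2/4).$$

*Proof.* Let $W$ act on the worker index. Then

$$x_{n+1}^\perp=Wx_n^\perp-h\hat G_n^\perp+hC_n^\perp.$$

Because $x_1^\perp=0$, the array on the left has norm at least $z$. The noise is orthogonal to the other terms on the right. Hence, using convexity in the second step,

$$z^2\le(\rho z+hT)^2+h^2c^2\le\rho z^2+\frac{h^2T^2}{1-\rho}+h^2c^2.$$

This is the first claim.

The message has orthogonal parts $v^\perp=(W-I)x^\perp-h\hat G^\perp$ and $\bar v$, with $\|\bar v\|\le hP$. Put $t=q\mu^2/(1-\rho)^2<1/4$. By (8), the inequality $\mu\ge1-\rho$ and the first claim,

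$$c^2\le q\big[(\mu z/h+T)^2+P^2\big]\le t\,(2y^2+2T^2+P^2)\le t\,(4T^2+P^2)+2tc^2.$$

The second claim follows, since $4t/(1-2t)<2$ and $4t/(1-2t)\le(2q+4t)/(1-4t)=D_2$. ∎

**Main Proof of Theorem 2.** Put

$$V=\sigma^2+4\kappa^2,\qquad J=\tfrac43w^2,\qquad u=\frac a{1-\rho},\qquad\beta=2(u^2+b^2+auD).$$

The definition of $D_3$ gives $a^2D_3\ge u^2+auD/2$ and $D_3\ge1+D$. With $\chi\le1/8$, it follows that

$$\beta+2(u^2-b^2)\le4a^2D_3,\qquad1-\beta\ge1-4\chi+2u^2\ge\tfrac12+2u^2\ge2u.\tag{11}$$

*Closing the loop.* Since $(\kappa+w)^2\le4\kappa^2+J$, (10) gives

$$T^2\le V+J,\qquad T^2+P^2/4\le V+J+p^2/4.$$

By (9), $w\le uy+bT/\sqrt2$. Cauchy–Schwarz and Lemma 3 then give

$$J\le2u^2y^2+2b^2T^2\le2(u^2+b^2)T^2+2auc^2\le\beta(V+J)+aup^2.$$

Solve for $J$ using $1-\beta\ge2u$, and substitute into Lemma 3:

$$J\le\frac{\beta V}{1-\beta}+\frac a2p^2,\qquad c^2\le\frac{DV}{1-\beta}+D\Big(\frac14+\frac a2\Big)p^2.\tag{12}$$

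*Substituting into the descent inequality.* By $2a\nu e\le e^2/3+3a^2\nu^2$ and (9),

$$R\le J+\tfrac23b^2P^2+3a^2\nu^2+ac^2/M.$$

Since $b\le a\le u$ and $M\ge2$, the two middle terms satisfy

$$\tfrac23b^2P^2\le\tfrac23a^2p^2+b^2V,\qquad3a^2\nu^2=3(a^2-b^2)\sigma^2/M\le2(u^2-b^2)V,$$

where the first bound uses (10). Insert (12) and use $D\le2\le M$:

$$R\le\frac{\beta+2(u^2-b^2)+b^2+aD/M}{1-\beta}\,V+a\left[\frac34+a\Big(\frac23+\frac D4\Big)\right]p^2.$$

By (11), the coefficient of $V$ is at most $B/(1-4\chi)$.

For the coefficient of $p^2$, note that $\frac23+\frac D4\le\sqrt{(1+D)/2}$ on $[0,2]$: this holds at both endpoints, and the right side is concave. As $a^2(1+D)\le\chi\le1/8$, the square bracket is at most $1$.

Thus $R\le BV/(1-4\chi)+ap^2$, and Lemma 1 gives (6). ∎

**Proof of Corollary 2.** The stepsize gives $a\le1/(16D_3)$, so $\chi\le2a^2D_3\le1/8$ and Theorem 2 applies. It also gives $\gamma\le\sqrt M/(\sigma\sqrt N)$. The condition on $N$ then implies $a(4D_3+1)\le D_2/M$, so $B\le2aD_2/M$. Consequently,

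$$\frac B{1-4\chi}\le\frac{4KLD_2}{\sigma\sqrt{NM}},\qquad\frac{L\gamma\sigma^2}M\le\frac{L\sigma}{\sqrt{NM}}.$$

Substitute these bounds and the value of $1/\gamma$ into (6). ∎
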